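# Analysis of $M/M/1$ Queues Using Finitely Many Orders of Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an $M/M/1$ queue, with arrival rate $\lambda$ and service rate $1$, in which a customer who must wait takes the first vacant station, and the server takes the first occupied station, in an order of search chosen from a finite repertoire. Suppose the choice is made by a fixed finite-state device, deterministic or randomized, that is not told the results of the searches. We show that the variance of the waiting time then grows like $(1-\lambda)^{-3}$ as $\lambda\to1$, and that every moment has the same order as under last-come-first-served. If the choices are independent, among $k$ orders for arrivals and $k$ for the server, and $1/2\le\lambda<1$, we show that the least attainable variance lies between constant multiples of $(1-\lambda)^{-3}/(k^6\log 2k)$ and $(1-\lambda)^{-3}/k+(1-\lambda)^{-2}$. In contrast, a two-state device that is told where the server's search ended can realize first-come-first-served exactly.

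**Keywords:** Queueing theory, service disciplines, heavy traffic, order-preserving maps.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

Let $W$ be the equilibrium waiting time in an $M/M/1$ queue with arrival rate $\lambda$ and service rate $1$. We assume throughout that $1/2\le\lambda<1$. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

The mean $\mathrm{Ex}[W]=\lambda/(1-\lambda)$ is unaffected by the order in which waiting customers are served, but the variance is not. It is least for first-come-first-served (FCFS; Kingman [K]) and greatest for last-come-first-served (LCFS; Tambouratzis [T]). For these disciplines and for random-order-of-service (ROS) we have, as $\lambda\to1$,
$$\mathrm{Var}[W_{\rm FCFS}]=\frac{\lambda(2-\lambda)}{(1-\lambda)^2},\quad
\mathrm{Var}[W_{\rm ROS}]\sim\frac{3}{(1-\lambda)^2},\quad
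\mathrm{Var}[W_{\rm LCFS}]=\frac{\lambda(2-\lambda+\lambda^2)}{(1-\lambda)^3}\tag{1.1}$$
(see Riordan [R2]). Riordan [R1] put ROS forward as a bound on the service given by switching equipment that cannot record the order of arrival. Eschenfeldt, Gross and Pippenger [E1] examined a rule that such equipment can follow: customers and server hunt through a sequence of waiting stations in the same fixed order. They found a variance asymptotic to $(8-4\zeta(2))/(1-\lambda)^3$, which improves on LCFS only by a constant factor.

This raises the question of whether equipment of this kind can do substantially better. One might wire in several orders, rotate among them, or choose among them at random. ROS itself results when the server draws a fresh random ordering of the stations each time. We shall show that no fixed finite scheme lowers the exponent three unless it uses the results of its searches.

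There is a countably infinite set of stations. An *order of search* is any linear ordering of this set. An order used by arrivals must begin with an infinite sequence, so that there is always a first vacant station. A customer who finds the server busy occupies the first vacant station in the order chosen for that arrival. When the server becomes free and customers are waiting, it vacates the first occupied station in the order chosen for that service.

In a *$k$-order discipline*, each arrival draws its order from one probability distribution, and each service draws its order from another. Each distribution is supported on at most $k$ orders, and the draws are independent of each other and of the traffic. The orders and their probabilities are arbitrary and may depend on $\lambda$. Both LCFS and the discipline of [E1] have $k=1$.

**Theorem 1.** *For every $k$-order discipline, every $t>0$ and every integer $m\ge1$,*
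$$\Pr[W>t]\le C\sqrt{\frac{k^6\log 2k}{t}},\qquad
\mathrm{Ex}[W^m]\ge\frac{c^m}{(k^6\log 2k)^{m-1}(1-\lambda)^{2m-1}},$$
*and*
$$\mathrm{Var}[W]\ge\frac{c}{(k^6\log 2k)\,(1-\lambda)^3}.\tag{1.2}$$

We next allow memory. An *open-loop controller* has finitely many states and finitely many orders. Before each search it draws an order and its next state from a distribution that depends only on its present state and on whether the search is for an arrival or a service. While no customer is waiting, its state may be reset in any way that does not anticipate the future. Deterministic rotation among several orders is an example.

**Theorem 2.** *Fix an open-loop controller, not depending on $\lambda$. For each integer $m\ge1$, in any equilibrium regime,*
$$\mathrm{Ex}[W^m]=\Theta\big((1-\lambda)^{-(2m-1)}\big)\quad\text{and}\quad
\mathrm{Var}[W]=\Theta\big((1-\lambda)^{-3}\big)$$
*as $\lambda\to1$. The implied constants depend on the controller and on $m$.*

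Additional orders do reduce the coefficient, so a power of $k$ must appear in (1.2).

**Theorem 3.** *For every $k$ and $\lambda$ there is a $k$-order discipline with*
$$\mathrm{Var}[W]\le\frac{C}{k(1-\lambda)^3}+\frac{C}{(1-\lambda)^2}.\tag{1.3}$$

Thus, to match the variance of ROS within a constant factor by independent choices, $1/(1-\lambda)$ orders suffice and $(1-\lambda)^{-1/6+o(1)}$ are necessary. We have not determined the exact power of $k$; we conjecture that (1.3) gives the true order. The absence of feedback in Theorem 2 is essential, since one bit of memory with feedback yields FCFS exactly (Section 7).

The lower bounds rest on the following idea. Up to diffusive errors, the set of stations that will stay occupied for a given time evolves under the same searches as the set of occupied stations. It follows that each arrival order behaves almost like a stack. It also follows that any large group of customers with nearly equal arrival and departure times is accompanied by many translates in time. These translates overlap in first-come-first-served fashion, which $k$ stacks cannot accommodate.

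Several ingredients have precedents. With one order on each side, the searches are the transitions of the Preisach graph studied by Ferrari, Mungan and Terzi [F]. The link between conservation, monotonicity and $\ell^1$-contraction is due to Crandall and Tartar [C]. Applying lattice operations to an orbit in order to restrict oscillation comes from the theory of nonexpansive maps on finite-dimensional $\ell^1$ spaces (see Akcoglu and Krengel [A] and Scheutzow [S]). The obstruction that crossing intervals present to parallel stacks appears in Even and Itai [E2]. Gamarnik, Tsitsiklis and Zubeldia [G] prove an impossibility theorem of similar spirit for a different problem, dispatching to many servers with limited memory and communication. We know of no earlier lower bound, beyond Kingman's, for disciplines that choose among several orders of search.

In Section 2 we shall state a bound on the rate at which the waiting customers can be replaced. Sections 3, 4 and 5 prove it. In Section 6 we deduce Theorems 1 and 2, and in Section 7 we give the constructions.

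## 2. The Searches

A *waiting period* is a maximal interval during which some station is occupied. Within it, transitions occur at rate $1+\lambda$. Each is an arrival with probability $p=\lambda/(1+\lambda)\ge1/3$ and a service with probability $q=1-p$.

We may therefore study a discrete-time chain in which each step is an arrival search with probability $p$ and a service search with probability $q$. A service search does nothing if all stations are vacant. The equilibrium number of occupied stations in this chain is geometric, with mean $\lambda/(1-\lambda)$. Let $N$ be the number of steps for which a customer holds its station. Then $W=0$ with probability $1-\lambda$, and otherwise $W$ is the sum of $N$ independent exponential variables of mean $1/(1+\lambda)$.

A *configuration* is a finite set $x$ of occupied stations. We write $x(A)=|x\cap A|$. A *prefix* of an order is an initial segment of it, so any two prefixes of the same order are nested.

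Every search $F$, regarded as a map on configurations, satisfies
$$x\subseteq y\ \Longrightarrow\ Fx\subseteq Fy,\qquad\qquad |Fx\setminus Fy|\le|x\setminus y|.\tag{2.1}$$
To see the first assertion, let $x\subseteq y$. If the first station vacant in $x$ is vacant in $y$, it is also the first station vacant in $y$. If the first station occupied in $y$ is occupied in $x$, it is also the first station occupied in $x$. For the second assertion, put $z=x\cap y$. Then $|Fx\setminus Fy|\le|Fx|-|Fz|\le|x|-|z|$. Compositions of searches also satisfy (2.1).

To treat Theorems 1 and 2 together, we group searches into *moves*. A move is a nonempty finite sequence of searches. In Sections 2 through 5 we assume the following.

* The moves $F_t$, $t\in\mathbb Z$, are independent and identically distributed. They use at most $k$ arrival orders and at most $k$ service orders.
* Their lengths $\ell_t$ satisfy $\mathrm{Ex}[e^{\ell_t/b}]\le2$. In particular $b\ge1$, $\mathrm{Ex}[\ell_t]\le b$ and $\mathrm{Ex}[\max_{1\le t\le T}\ell_t]\le b\log 2T$.
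* The configurations $X_t=F_tX_{t-1}$ are stationary jointly with the moves, and $X_t$ is independent of the later moves. The mean $\nu=\mathrm{Ex}[|X_0|]$ is finite, and every customer arrives and leaves at finite times.

Time is now counted in moves. An *instant* is any point between consecutive searches, possibly inside a move. A customer *leaves* when its station is vacated. We write $\mathrm{Ex}_x$ for expectation given $X_0=x$.

Let $S(a,a')$ be the set of stations occupied at every instant from time $a$ to time $a'$. Put
$$L(a,a')=|X_a\setminus S(a,a')|,\qquad \Lambda(t)=\mathrm{Ex}[L(0,t)].$$
Thus $\Lambda(t)$ is the expected number of customers present at time $0$ who have left by time $t$. Let $\rho(n)$ be the expected number of customers who arrive in move $0$ and leave in move $n$. By stationarity,
$$\nu=\sum_{n\ge1}n\rho(n),\qquad \Lambda(t)=\sum_{n\ge1}\min(n,t)\,\rho(n).\tag{2.2}$$

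**Proposition 4.** *Under these assumptions, $\Lambda(t)\le Cbk^3\sqrt{t\log 2k}$ for every integer $t\ge1$.*

We shall prove this by bounding the quantity
$$K=\max\Big(1,\ \sup_{t\ge1}\frac{\Lambda(t)}{b\sqrt t}\Big)$$
in terms of its own logarithm. It is finite because $\Lambda(t)\le\nu$. Since $|X_t|$ and $|X_0|$ have the same mean,
$$\mathrm{Ex}[|X_t\triangle X_0|]=2\,\mathrm{Ex}[|X_0\setminus X_t|]\le2Kb\sqrt t.\tag{2.3}$$

We shall also use the method of bounded differences (see McDiarmid [M]). By (2.1), replacing one move by another changes each later configuration in at most as many stations as the sum of the two lengths. Let $G$ be a function of $n$ independent moves that changes by at most twice this sum under such a replacement. Its martingale differences $D_t$ satisfy $|D_t|\le2(\ell_t+b)$. Hence, for $|\gamma|\le1/(4b)$,
$$\mathrm{Ex}[e^{\gamma D_t}\mid\text{past}]\le1+\gamma^2\,\mathrm{Ex}[D_t^2e^{|\gamma D_t|}\mid\text{past}]\le e^{C\gamma^2b^2}.$$
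It follows that, for $y>0$,
$$\Pr\big[|G-\mathrm{Ex}[G]|\ge by\big]\le2\exp\big(-c\min(y^2/n,\,y)\big).\tag{2.4}$$
For $J$ such variables, however dependent, a union bound gives
$$\mathrm{Ex}\Big[\max_i|G_i-\mathrm{Ex}[G_i]|\Big]\le Cb\big(\sqrt{n\log 2J}+\log 2J\big).\tag{2.5}$$

## 3. The Fluctuations

In this section we show that a prefix emptied by one run of the chain is nearly empty, at about the same time, in certain other runs with the same initial configuration. A union bound over all times would introduce a logarithm of the time, which would spoil the exponent three. We avoid it by using (2.3).

Fix $T=2^r\ge k$. Put $j=\min(r,\lceil4\log_2K\rceil)$ and $\tau=T/2^j$. The multiples of $\tau$ in $[0,T]$ will be called *grid points*. There are at most $\min(T,2K^4)+1$ of them. Define
$$\omega(x)=\sup_A\ \mathrm{Ex}_x\Big[\max_{|u-u'|\le2\tau}|X_u(A)-X_{u'}(A)|\Big],$$
where $A$ ranges over sets of stations and $u,u'$ over times in $[0,T]$.

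**Lemma 5.** $\mathrm{Ex}[\omega(X_0)]\le Cb\sqrt T$.

*Proof.* If $j=r$, then $\tau=1$, and the maximum is at most twice the length of the longest move. So suppose that $j<r$, in which case $2^j\ge K^4$.

For $j\le i\le r$, put $\tau_i=T/2^i$. An integer interval of length at most $2\tau$ is a union of dyadic intervals, with at most two of each length $\tau_i$. It therefore suffices to sum over $i$ a bound for the largest increment over a dyadic interval of length $\tau_i$.

Divide $[0,T]$ into $2^{\lfloor i/4\rfloor}$ equal blocks, of length $T_i$. Let the dyadic interval $[u,u+\tau_i]$ lie in the block beginning at $t$, and put $D=X_{u+\tau_i}(A)-X_u(A)$. The function $f(y)=\mathrm{Ex}_y[X_{u-t}(A)]$ satisfies $|f(y)-f(y')|\le|y\triangle y'|$, by (2.1). The Markov property gives
$$\big|\mathrm{Ex}[D\mid X_t]\big|=\big|\mathrm{Ex}[f(X_{t+\tau_i})-f(X_t)\mid X_t]\big|\le\mathrm{Ex}\big[|X_{t+\tau_i}\triangle X_t|\,\big|\,X_t\big].$$
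The last expression depends on the block, but not on $u$ or $A$.

The remainders $D-\mathrm{Ex}[D\mid X_t]$ satisfy (2.4) with $n=T_i$. There are $2^i$ of them, and $i+1\le CT^{3/4}\le CT_i$. As in (2.5), their maximum absolute value has mean at most $Cb\sqrt{(i+1)T_i}$. Thus
$$\omega(x)\le2\sum_{i=j}^r\Big(\sum_t\mathrm{Ex}_x[|X_{t+\tau_i}\triangle X_t|]+Cb\sqrt{(i+1)T_i}\Big),$$
where $t$ runs over the beginnings of the blocks. Averaging over $x$ and using (2.3), we obtain
$$\mathrm{Ex}[\omega(X_0)]\le Cb\sqrt T\sum_{i\ge j}\big(K2^{-i/4}+\sqrt{i+1}\,2^{-i/8}\big)\le Cb\sqrt T.\qquad\square$$

Now take an independent copy $F'_1,\ldots,F'_T$ of the moves. For each grid point $v$, let $X^v$ be the path of length $T$ that starts at $X_0$ and uses the moves
$$F'_1,\ldots,F'_v,\ F_1,\ldots,F_{T-v}.$$
Then $X^0=X$, and we write $X'=X^T$. Given $X_0$, all these paths have the same distribution.

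**Lemma 6.** *There is a random variable $R$, with $\mathrm{Ex}[R]\le Cb\sqrt{T\log 2kK}$, having the following property. If a prefix $Q$ of a service order is entirely vacant at some instant during move $u$ of one of these paths, then every one of the paths has at most $R$ occupied stations in $Q$ at every time $u'\in[0,T]$ with $|u'-u|<\tau$.*

*Proof.* Condition on $X_0=x$, and put $\theta=b\sqrt T\ge1$. Fix a service order and a grid point $v$. The set function $\mu(A)=\mathrm{Ex}_x[X_v(A)]$ is a finite measure whose atoms are at most $1$. For each integer $h\ge0$, let $Q_h$ consist of the stations whose strict predecessors have total measure less than $h\theta$. These sets are increasing prefixes. We have $Q_0=\emptyset$ and $\mu(Q_h)\le h\theta+1$. Also $\mu(Q_h)\ge h\theta$ unless $Q_h$ contains every station, as it does for large $h$.

For any one of our paths $\tilde X$, put
$$\Xi_h=\max_{|u-v|\le2\tau}|\tilde X_u(Q_h)-\mu(Q_h)|.$$
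By the definition of $\omega$ and by (2.4), $\mathrm{Ex}_x[\Xi_h]\le\omega(x)+C\theta$. Applying (2.4) to $\Xi_h$ itself gives, for $z\ge0$,
$$\Pr\nolimits_x\big[\Xi_h-h\theta/2\ge\omega(x)+C\theta+z\theta\big]\le2e^{-ch}\exp\big(-c\min(z^2,z\sqrt T)\big).$$

Let $R_0\ge0$ be the supremum of $\Xi_h-h\theta/2$ over all $h$, service orders, grid points and paths. The factors $e^{-ch}$ are summable. The number $J$ of remaining choices is at most $k(2^j+1)^2$, so $\log 2J\le C\min(T,\log 2kK)$. A union bound yields
$$\mathrm{Ex}_x[R_0]\le\omega(x)+C\theta\sqrt{\log 2kK}.$$

Let $\ell^*$ be the greatest length among the $2T$ moves, and put $R=3\ell^*+4R_0+3\theta$. Lemma 5 gives the stated bound on its mean.

Suppose that $Q$ is vacant at an instant during move $u$ of one path. At time $u$, that path has at most $\ell^*$ occupied stations in $Q$. Take $v$ to be the last grid point not exceeding $u$, and let $h\ge0$ be least with $Q\subseteq Q_{h+1}$. Then $Q_h\subseteq Q$ and $\mu(Q_h)\ge h\theta$, whence
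$$\ell^*\ge h\theta/2-R_0.$$
In any of the paths, the number of occupied stations in $Q$ at time $u'$ is at most
$$\mu(Q_{h+1})+(h+1)\theta/2+R_0\le3h\theta/2+R_0+3\theta\le R.\qquad\square$$

## 4. The Survivors

We next show that the set $S(a,a+w)$, as $a$ advances, nearly follows a trajectory of the chain. For $1\le w\le T$ and $0\le s\le T-w$, define
$$Y_s^{a,w}=F_{a+s}\cdots F_{a+1}\,S(a,a+w),$$
$$\Delta(a,w)=\max_{0\le s\le T-w}\big|Y^{a,w}_s\setminus S(a+s,a+s+w)\big|.$$

**Lemma 7.** *With $\delta=Cbk\sqrt{T\log 2kK}$, we have, for all such $w$ and $s$ and all $a$,*
$$\mathrm{Ex}[\Delta(a,w)]\le\delta,\tag{4.1}$$
$$\mathrm{Ex}\big[|S(a+s,a+s+w)\setminus Y_s^{a,w}|\big]\le\delta,\tag{4.2}$$
$$\mathrm{Ex}\big[|L(a+s,a+s+w)-L(a,a+w)|\big]\le2\delta.\tag{4.3}$$

*Proof.* By stationarity we may take $a=0$. Write $Y_s=Y_s^{0,w}$ and $S=S(0,w)$, and let $S'$ be the corresponding set for the path $X'$.

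In any interval of time, the stations vacated by a given service order lie in a prefix that is entirely vacant at some instant of the interval. Indeed, take the prefix ending at the last of these stations in that order. It is vacant just after that order vacates that station.

Thus $X_0\setminus S'$ is covered by at most $k$ prefixes, each vacant in $X'$ at an instant during some move $u\le w$. Since $S\subseteq X_u$, Lemma 6 shows that each contains at most $R$ stations of $S$. Hence $|S\setminus S'|\le kR$. If $Y'_s=F_s\cdots F_1S'$, then (2.1) gives
$$|Y_s\setminus Y'_s|\le kR.\tag{4.4}$$

For every grid point $v\le w$ we have $S'\subseteq X'_v$, and so
$$Y'_s\subseteq X^v_{v+s}.\tag{4.5}$$
In particular, $Y'_s\subseteq X_s$. The set $X_s\setminus S(s,s+w)$ is covered by at most $k$ prefixes $Q$, each vacant in $X$ at an instant during some move $u\in(s,s+w]$. For each of them, let $v$ be the last grid point not exceeding $u-s$. Then $|v+s-u|<\tau$, so Lemma 6 and (4.5) give $Y'_s(Q)\le R$. Therefore
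$$|Y'_s\setminus S(s,s+w)|\le kR.$$
With (4.4), this gives $\Delta(0,w)\le2kR$, and (4.1) follows.

Both $Y_s$ and $S(s,s+w)$ are subsets of $X_s$, and (2.1) gives $|X_s\setminus Y_s|\le L(0,w)$. Hence
$$\begin{aligned}
0\le|S(s,s+w)\setminus Y_s|&=|X_s\setminus Y_s|-L(s,s+w)+|Y_s\setminus S(s,s+w)|\\
&\le L(0,w)-L(s,s+w)+\Delta(0,w).
\end{aligned}$$
The difference $L(0,w)-L(s,s+w)$ has mean zero by stationarity, which proves (4.2). Its negative part is at most $\Delta(0,w)$, and its positive part has the same mean as its negative part. This proves (4.3). $\square$

## 5. The Crossings

We are now in a position to prove Proposition 4. Fix an integer $\eta\ge1$, and apply the last two sections with $T$ the power of two satisfying $26k\eta\le T<52k\eta$. Fix an integer $d$ with $8k\le d\le18k$, and put $w=d\eta$.

Let $I=\{0,2,4,\ldots,8k-2\}$, a set of $4k$ indices. For $i\in I$, let $B_i$ be the set of customers who
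$$\text{arrive in a move in }\big(i\eta,(i+1)\eta\big]\quad\text{and leave in a move in }\big((i+d+1)\eta,(i+d+2)\eta\big].$$
All these customers are present at time $8k\eta$. We may therefore identify them with their stations, and the sets $B_i$ are then disjoint. Write $M_i=|B_i|$. We shall show that
$$\mathrm{Ex}[M_0]\le C\delta.\tag{5.1}$$

*The groups have nearly equal sizes.* With $a=i\eta$, we have
$$M_i=L(a+\eta,a+w+2\eta)-L(a+\eta,a+w+\eta)-L(a,a+w+2\eta)+L(a,a+w+\eta).$$
Since $i\eta+w+2\eta\le T$, we may apply (4.3) to each term. This gives
$$\mathrm{Ex}[|M_i-M_0|]\le8\delta.\tag{5.2}$$

*The groups cross one another.* Put $H_i=S\big((i+1)\eta,(i+d)\eta\big)$. Then
$$B_{i'}\cap H_i=\emptyset\qquad(i,i'\in I,\ i'\ne i).\tag{5.3}$$
If $i'\ge i+2$, the customers of $B_{i'}$ arrive within the interval defining $H_i$. If $i'\le i-2$, they leave within it. In either case each of their stations is vacant at some instant of that interval.

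*Each group is nearly covered by prefixes that stay nearly full.* Write $Y^i_s=Y^{i\eta,w}_s$. The set $B_i$ is disjoint from $Y^i_0$ and is contained in $S((i+1)\eta,(i+1)\eta+w)$. By (4.2), the number $E_i=|B_i\setminus Y^i_\eta|$ has mean at most $\delta$. Every other station of $B_i$ is filled by an arrival search in the passage from $Y^i_0$ to $Y^i_\eta$.

For each arrival order $g$, let $P_{i,g}$ be the shortest prefix of $g$ containing all stations that $g$ fills in this passage. Then
$$B_i\cap Y^i_\eta\subseteq\bigcup_gP_{i,g}.\tag{5.4}$$
The prefix $P_{i,g}$ is entirely occupied at some instant of the passage, say during its $s$-th move. At most $\ell_{i\eta+s}$ of its stations are then missing from $Y^i_s$. Since $s\le\eta$, we have $S(i\eta+s,i\eta+s+w)\subseteq H_i$. Consequently
$$|P_{i,g}\setminus H_i|\le\Gamma_i,\qquad\text{where}\quad\Gamma_i=\Delta(i\eta,w)+\max_{1\le t\le T}\ell_t.\tag{5.5}$$
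By (4.1), $\mathrm{Ex}[\Gamma_i]\le C\delta$.

*There are too few orders for so many groups.* Let $I'\subset I$ consist of $2k$ indices with the smallest values of $\Gamma_i$. For these indices,
$$\Gamma_i\le\bar\Gamma=\frac1{2k}\sum_{i'\in I}\Gamma_{i'}.$$
For each arrival order $g$, choose $i(g)\in I'$ for which the prefix $P_{i(g),g}$ is longest. Remove the chosen indices from $I'$, leaving a set $I''$ of at least $k$ indices.

Take a station of $B_i\cap Y^i_\eta$ with $i\in I''$. By (5.4) it lies in some $P_{i,g}$, and hence in $P_{i(g),g}$. By (5.3) it does not lie in $H_{i(g)}$. By (5.5) there are at most $k\bar\Gamma$ such stations altogether. Since the sets $B_i$ are disjoint,
$$\sum_{i\in I''}M_i\le k\bar\Gamma+\sum_{i\in I}E_i,$$
and so
$$kM_0\le\sum_{i\in I}\big(|M_i-M_0|+\Gamma_i/2+E_i\big).$$
Each of the $4k$ summands has mean at most $C\delta$. This proves (5.1).

We now sum (5.1) over $8k\le d\le18k$. A customer who arrives in a move in $(0,\eta]$ and leaves $n$ moves later, where $9k\eta\le n\le18k\eta$, belongs to $B_0$ for one of these values of $d$. Thus
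$$\sum_{9k\eta\le n\le18k\eta}\rho(n)\le\frac{Ck\delta}{\eta}\le Cbk^3\sqrt{\frac{\log 2kK}{k\eta}}.$$
We insert this bound in (2.2) for $\eta=1,2,4,\ldots$. The terms with $n<9k$ contribute at most $9kb$, because $\sum_n\rho(n)\le b$. Hence, for every $t\ge1$,
$$\Lambda(t)\le9kb+Cbk^3\sqrt{\log 2kK}\sum_{i\ge0}\frac{\min(18k2^i,t)}{\sqrt{k2^i}}\le Cbk^3\sqrt{t\log 2kK}.$$
It follows that $K\le Ck^3\sqrt{\log 2kK}$. Since $K$ is finite, this implies $K\le Ck^3\sqrt{\log 2k}$, which proves Proposition 4. $\square$

## 6. The Moments

Write Proposition 4 as $\Lambda(t)\le\kappa\sqrt t$, where $\kappa=Cbk^3\sqrt{\log 2k}$. For $t=\lfloor(\nu/2\kappa)^2\rfloor$, equation (2.2) gives $\sum_{n>t}n\rho(n)\ge\nu/2$. Therefore
$$\sum_{n\ge1}n^m\rho(n)\ge\frac\nu2\Big(\frac{\nu}{2\kappa}\Big)^{2m-2}.\tag{6.1}$$
To pass from $N$ to $W$, we use Jensen's inequality, which gives
$$\mathrm{Ex}[W^m]\ge\lambda2^{-m}\,\mathrm{Ex}[N^m],\qquad\mathrm{Ex}[\min(W,t)]\le\mathrm{Ex}[\min(N,t)].\tag{6.2}$$
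By (1.1) and Kingman's theorem, $\mathrm{Ex}[W]^2\le\mathrm{Var}[W_{\rm FCFS}]\le\mathrm{Var}[W]$. Hence
$$\mathrm{Var}[W]\ge\mathrm{Ex}[W^2]/2.\tag{6.3}$$

*Proof of Theorem 1.* Take each move to be a single search. The chain regenerates at the empty configuration, and its stationary version satisfies our assumptions with
$$b=2,\qquad\nu=\frac{\lambda}{1-\lambda},\qquad\rho(n)=p\Pr[N=n].$$
The lower bounds follow from (6.1), (6.2) and (6.3). For $t\ge1$, (6.2) gives $t\Pr[W>t]\le\Lambda(\lceil t\rceil)/p$, which yields the tail bound. For $t<1$ that bound is trivial. $\square$

*Proof of Theorem 2.* Vasicek [V] proved that, among disciplines that select waiting customers without regard to their service times, LCFS maximizes the expectation of every convex function of $W$. Under LCFS, a positive waiting time is distributed as a busy period, whose $m$-th moment has order $(1-\lambda)^{-(2m-1)}$ (see [R2]). This gives the upper bounds.

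For the lower bounds, constants may depend on the controller and on $m$. Let $Z_\sigma$ be the expected sum of $N^m$ over the customers of a waiting period whose first search is made with the controller in state $\sigma$. A waiting period contains $1/(1-\lambda)$ customers on average. In any equilibrium regime, $\mathrm{Ex}[N^m]$ is therefore a weighted average of the numbers $(1-\lambda)Z_\sigma$. By (6.2) and (6.3), it suffices to show that, for $\lambda$ near $1$,
$$Z_\sigma\ge c(1-\lambda)^{-2m}\tag{6.4}$$
for every state $\sigma$.

We first let the controller run freely. It is never reset, and it acts at every step of the chain of Section 2, including service searches that find nobody. Its state is then a finite Markov chain. The possible transitions of this chain do not depend on $\lambda$, and their probabilities are bounded below uniformly in $\lambda$.

Fix a closed communicating class and a state in it, and cut the sequence of searches at the visits to that state. The pieces are independent, identically distributed moves. Their lengths satisfy our assumption with $b$ independent of $\lambda$.

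Following Loynes [L], take a two-sided sequence of such moves, and let $X_t$ be the increasing limit of $F_t\cdots F_{t-n}\emptyset$ as $n\to\infty$. Then $|X_0|$ is the supremum, over final segments of the past searches, of the number of arrival searches minus the number of service searches. For a single move this difference has negative mean, by Wald's identity, and the lengths have exponential tails. Hence $\nu<\infty$. The configuration is empty infinitely often in both directions of time, so all the assumptions of Section 2 hold.

The long-run average, over searches, of the number of occupied stations is $\lambda/(1-\lambda)$. During move $t+1$ this number is at most $|X_t|+\ell_{t+1}$. The ergodic theorem thus gives
$$\frac{\lambda}{1-\lambda}\le\nu+\frac{\mathrm{Ex}[\ell_1^2]}{\mathrm{Ex}[\ell_1]},$$
and so $\nu\ge c/(1-\lambda)$ for $\lambda$ near $1$. A customer who leaves $n$ moves after arriving has $N\ge n$, and on average at most $b$ customers arrive in a move. By (6.1), the freely running system has $\mathrm{Ex}[N^m]\ge c(1-\lambda)^{-(2m-1)}$. Therefore every closed class contains a state satisfying (6.4). Call such states *good*; they may depend on $\lambda$.

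Finally, let a waiting period begin in an arbitrary state $\sigma'$, and let the controller have $z$ states. With probability bounded below, the following happens. The first $z+1$ transitions are arrivals, the controller then reaches a good state $\sigma$ within $z$ further transitions, and the next transition is an arrival. The waiting period cannot end during these steps.

Beginning with that last arrival, apply the same searches to a second, initially empty, configuration. This produces a waiting period begun in state $\sigma$. By (2.1), the actual configuration contains the second one throughout that period. Each sojourn in the second system thus lies within an actual sojourn at the same station. Sojourns at one station are disjoint, and $n\mapsto n^m$ is superadditive. Hence $Z_{\sigma'}\ge cZ_\sigma$, which proves (6.4) for all states. $\square$

## 7. The Constructions

*Proof of Theorem 3.* By using fewer orders if necessary, we may suppose that $k\le1/(1-\lambda)$. We may also suppose that $k$ exceeds a large absolute constant, since otherwise LCFS satisfies (1.3).

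Arrange the stations in $k$ *banks*, each with stations at heights $1,2,\ldots$. Arrival order $i$ begins with bank $i$, in order of increasing height. Service order $i$ takes bank $i$ in order of decreasing height, followed by all the other stations in order of decreasing height, with ties broken by bank number. All choices of order are uniform. The occupied stations of each bank then form an initial segment. A server that finds its chosen bank empty takes a customer from a fullest bank.

We claim that, starting with $J$ customers, the expected number of steps until a specified bank is empty is at most
$$C(J+k)^2/k.\tag{7.1}$$
We make a sequence of trials, stopping as soon as that bank is empty. For a trial beginning with $J\ge1$ customers, put $a=8\lceil J/k\rceil$.

The first phase of the trial lasts until either every bank has fewer than $5a$ customers or the total exceeds $ka/2$. The total is a supermartingale during the trial, so the second event has probability at most $2J/(ka)\le1/4$. To bound the duration of the phase, define
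$$\phi(h)=\begin{cases}a-1-h,&-1\le h\le a-1,\\ (h-a+1)/4,&a-1\le h\le5a-1,\\ a,&h\ge5a-1.\end{cases}$$
If bank $i$ holds $J_i$ customers, put $\Phi=\sum_i\sum_{0\le h<J_i}\phi(h)$. Then $\Phi\ge0$, and initially $\Phi\le aJ$.

An arrival using order $i$ adds $\phi(J_i)$ to $\Phi$. A service using order $i$ subtracts $\phi(J_i-1)$. This holds during the phase even when $J_i=0$, because the customer then comes from a bank with at least $5a$ customers, and $\phi(-1)=a$. At most half the banks have $J_i\ge a$. Since $q\ge p$ and $\phi\ge0$, the expected change of $\Phi$ in one step is at most
$$\frac pk\sum_i\big(\phi(J_i)-\phi(J_i-1)\big)\le p\Big(-\frac12+\frac18\Big)\le-\frac18.$$
The expected duration of the phase is therefore at most $8aJ$.

If the first phase ends with every bank below $5a$, the trial continues for $100ka^2$ further steps. Over these steps, consider the number of arrivals that choose the specified bank minus the number of services that choose it. If this difference is at most $-5a$, the bank must have become empty. The difference is stochastically no larger than the symmetric sum $G$ obtained by taking $p=q=1/2$. We have $\mathrm{Ex}[G^2]=100a^2$ and $\mathrm{Ex}[G^4]\le4\,\mathrm{Ex}[G^2]^2$. Symmetry and the Paley–Zygmund inequality give $\Pr[G\le-5a]\ge1/16$.

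A trial thus succeeds with probability at least $3/64$, and its expected duration is at most $C(J+k)^2/k$. Let $U_n$ be $k$ plus the number of customers at the start of trial $n$, with $U_n=0$ if an earlier trial has succeeded. The increase in the total during a trial is at most the sum of its centered steps. By Wald's identity, the second moment of that sum is at most the expected duration. Minkowski's inequality now gives
$$\mathrm{Ex}[U_{n+1}^2]^{1/2}\le\Big(\sqrt{61/64}+\sqrt{C/k}\Big)\,\mathrm{Ex}[U_n^2]^{1/2}.$$
For large $k$, the factor is at most an absolute constant less than $1$. Summing the bounds $C\,\mathrm{Ex}[U_n^2]/k$ on the expected durations proves (7.1).

Now let $J$ be the equilibrium number of customers. The sum of the numbers of steps that they have still to wait has mean $p\,\mathrm{Ex}[N(N+1)]/2$. Each has left by the time its bank is empty. Since $J$ is geometric and $k\le1/(1-\lambda)$, the bound (7.1) gives
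$$\mathrm{Var}[W]\le\mathrm{Ex}[N(N+1)]\le\frac Ck\,\mathrm{Ex}[J(J+k)^2]\le\frac{C}{k(1-\lambda)^3}.\qquad\square$$

The orders in this construction can be replaced by ordinary enumerations of the stations. Restrict each order to the stations of height at most $H$, and list the remaining stations afterward. Nothing changes in a waiting period during which at most $H$ customers wait at once. By dominated convergence, (1.3) remains true for $H$ sufficiently large in terms of $\lambda$.

We close by showing that both restrictions in Theorem 2 are needed. Take two banks, each always searched in order of increasing height.

First allow feedback. The controller stores one bit $g$. Arrivals search bank $g$. The server searches bank $1-g$ and then bank $g$, and the bit is complemented whenever that search ends in bank $g$. The bank that begins to receive arrivals is thus always empty. By induction, the customers in each bank stand in order of arrival, and those in bank $1-g$ arrived before those in bank $g$. This familiar double-buffer arrangement is exactly FCFS.

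Next keep the controller open-loop, but let it depend on $\lambda$. It counts arrival searches and service searches separately, modulo $2H$, from the start of each waiting period. Arrivals go to the two banks in alternating runs of $H$, and the server's first choice of bank alternates in the same way. This agrees with FCFS in every waiting period during which at most $H$ customers wait at once. For fixed $\lambda$, its variance therefore tends to that of FCFS as $H\to\infty$.
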